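# A short and complete convergence proof for an inexact operator splitting method in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Bnouhachem's convergence theorem for an inexact splitting method for general mixed variational inequalities. The hypotheses are the original ones: the space is finite dimensional, $h$ is a homeomorphism, $F$ is continuous and $h$-monotone, a solution exists, and the parameters lie in their original ranges. The proof rests on one monotonicity inequality and a pigeonhole argument, which show that the errors are automatically summable. It avoids a lemma of the published proof that is false as stated. An example shows that the inexactness criterion admits unbounded sequences in infinite dimensions.

*Keywords:* general mixed variational inequalities, resolvent operator, inexact methods, summable errors.
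*2010 MSC:* 65K10, 90C25, 90C30.

## 1. Introduction

Variational inequalities give a common form to many optimization and equilibrium problems. Let $H$ be a real Hilbert space, let $F,h:H\to H$, and let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The general mixed variational inequality asks for $u^*\in H$ with

$$\langle F(u^*),h(v)-h(u^*)\rangle+\varphi(h(v))-\varphi(h(u^*))\ge0\qquad\text{for all }v\in H.\tag{1}$$

Two special cases are familiar.

- When $\varphi$ is the indicator function of a closed convex set, (1) is the general variational inequality; see [7].
- When also $h=I$, it is the classical variational inequality.

For $\alpha>0$, the solutions of (1) are the zeros of the residual

$$g(u,\alpha)=h(u)-(I+\alpha\partial\varphi)^{-1}[h(u)-\alpha F(u)].\tag{2}$$

Splitting methods of Douglas–Peaceman–Rachford–Varga type fix $\beta\in(0,2)$ and take as $u^{k+1}$ an approximate zero of

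$$\Lambda_k(u)=h(u)+\alpha_kF(u)-h(u^k)-\alpha_kF(u^k)+\beta g(u^k,\alpha_k).\tag{3}$$

These methods differ in the errors they accept; we follow the account in [2]. Zeng and Yao [13] require summable errors, and Bnouhachem [1] requires square summable relative errors. For the classical problem, Li and Bnouhachem [9], building on He, Liao and Wang [8], bound the error by a fixed multiple of the change in the residual. Ge, Qian and Han [6] bound its square by a multiple of $\alpha_k\langle F(u^{k+1})-F(u^k),u^{k+1}-u^k\rangle$. Bnouhachem [2] combines the last two ideas in the criterion

$$\begin{aligned}\|\Lambda_k(u^{k+1})\|^2\le{}&\varrho_k^2\|g(u^{k+1},\alpha_k)-g(u^k,\alpha_k)\|^2\\&+\varrho_k\alpha_k\langle F(u^{k+1})-F(u^k),h(u^{k+1})-h(u^k)\rangle,\end{aligned}\tag{4}$$

where

$$\varrho_k\ge0,\qquad\sup_k\varrho_k<1-\beta/2.\tag{5}$$

Unlike the relative error method of Solodov and Svaiter [12], this scheme has no correction step. The main result of [2], Theorem 4.3, states that its iterates converge to a solution when $H$ is finite dimensional and the assumptions of Section 2 hold.

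The proof in [2] has a gap. Let $\chi_k^2$ be the right side of (4) divided by $\|g(u^k,\alpha_k)\|^2$. The proof depends on [2, Lemma 4.1], which asserts that $\sum\chi_k^2<\infty$. This is derived only under the supposition that the residuals do not tend to zero, and it is false in general (Example 5.1). Read as a proof by contradiction, the argument shows that the residuals tend to zero. It does not show that the iterates converge, or that they are bounded.

In this paper we prove the full theorem by showing that (4) forces $\sum\|\Lambda_k(u^{k+1})\|<\infty$ in finite dimensions. One inequality, Lemma 2.1, supplies all the resolvent estimates, and no lemma of [2] is assumed. Convergence of the residuals then takes two short lemmas. The counting argument for summability has no counterpart in [2], but its conclusion cannot be avoided, since the theorem implies it (Remark 4.3). We know of no earlier complete proof of the theorem.

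Several ingredients are borrowed. The main calculation in Lemma 3.2 is that of [2, Lemma 3.3]. The vector $z_k$ below is the usual measure of progress for these methods [2, 7, 8], and the final step is the standard argument for summable errors [11]. The functions in Lemma 3.4 resemble the separators of projective splitting [5]. Sorting directions into finitely many classes is an idea from the length estimates for self-contracted curves, a subject going back to [10]; see [3] and [4, Theorem 3.5].

## 2. Preliminaries

As in [2], we assume throughout that $h$ is a homeomorphism of $H$, that (1) has a solution, and that $F$ is continuous and $h$-monotone:

$$\langle F(u)-F(u'),h(u)-h(u')\rangle\ge0\qquad\text{for all }u,u'\in H.$$

From convex analysis we need only that $\partial\varphi$ is monotone and that $(I+\alpha\partial\varphi)^{-1}$ is an everywhere defined nonexpansive map. In particular $g(\cdot,\alpha)$ is continuous. Since $h$ is onto, (1) says that $-F(u^*)\in\partial\varphi(h(u^*))$, which is equivalent to $g(u^*,\alpha)=0$ for any $\alpha>0$.

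**Lemma 2.1.** *Let $u,u'\in H$ and $\alpha,\alpha'>0$. Put $g=g(u,\alpha)$, $g'=g(u',\alpha')$, $t=\alpha/\alpha'$, $x=h(u)-h(u')$ and $y=F(u)-F(u')$. Then*

$$\langle g-g',g-tg'\rangle+\alpha\langle x,y\rangle\le\langle g,x+\alpha y\rangle-\langle g',tx+\alpha y\rangle.\tag{6}$$

*Proof.* By (2), $g/\alpha-F(u)\in\partial\varphi(h(u)-g)$, and likewise for $g'$. Monotonicity of $\partial\varphi$ gives $\langle x-(g-g'),\,g-tg'-\alpha y\rangle\ge0$, which expands to (6). □

For $u=u'$, inequality (6) reads $\|g-g'\|^2\le(t-1)\langle g-g',g'\rangle$. Hence

$$\|g(u,\alpha)-g(u,\alpha')\|\le|\alpha/\alpha'-1|\,\|g(u,\alpha')\|.\tag{7}$$

Also, because $\langle x,y\rangle\ge0$, the differences $x,y$ in the lemma satisfy

$$\max\{\|x\|,\alpha\|y\|\}\le\|x+\alpha y\|.\tag{8}$$

## 3. The method

**Algorithm 3.1.**

*Step 0.* Choose $u^0\in H$, $\alpha_0>0$, $\beta\in(0,2)$, numbers $\varrho_k$ satisfying (5), and numbers $\nu_k\ge0$ with $\sum\nu_k<\infty$. Set $k=0$.

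*Step 1.* Choose any $u^{k+1}$ satisfying (4).

*Step 2.* Choose any $\alpha_{k+1}\in[\alpha_k/(1+\nu_k),(1+\nu_k)\alpha_k]$, increase $k$ by one, and return to Step 1.

In [2], Step 1 is carried out by a particular inner iteration. We allow every choice and omit the stopping test, so every infinite sequence considered there is covered. Step 2 implies that $|\alpha_{k+1}-\alpha_k|\le\nu_k\alpha_k$ and that $\alpha_k$ tends to a positive limit.

Fix a solution $u^*$ and write

$$x_k=h(u^k)-h(u^*),\qquad y_k=F(u^k)-F(u^*),\qquad z_k=x_k+\alpha_ky_k,$$

$$g_k=g(u^k,\alpha_k),\qquad e_k=\Lambda_k(u^{k+1}).$$

Then (3) becomes

$$x_{k+1}+\alpha_ky_{k+1}=z_k-\beta g_k+e_k.\tag{9}$$

We also use three quantities that do not depend on $u^*$:

$$s_k=\|g_k\|\prod_{n\ge k}(1+2\nu_n),\qquad d_k=\|e_k\|+\|g_{k+1}-g_k\|,\qquad R_n=1+\sum_{k<n}d_k.$$

The notation $X\lesssim Y$ means $X\le CY$ with a constant $C>0$ independent of all running indices. For example, $\|g_k\|\le s_k\lesssim\|g_k\|$. The three lemmas of this section hold in every Hilbert space.

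**Lemma 3.2.** *We have $d_k^2\lesssim s_k^2-s_{k+1}^2$. In particular, $\{s_k\}$ is nonincreasing and $\sum d_k^2<\infty$.*

*Proof.* Fix $\varrho$ with $\sup\varrho_k<\varrho<1-\beta/2$. Put $\hat g=g(u^{k+1},\alpha_k)$, $w=\hat g-g_k$ and $\mu=\alpha_k\langle x_{k+1}-x_k,y_{k+1}-y_k\rangle\ge0$. From (6) with $t=1$, together with (9) and (4),

$$\|w\|^2+\mu\le\langle w,e_k-\beta g_k\rangle,\qquad 2\langle w,e_k\rangle\le\varrho\|w\|^2+\|e_k\|^2/\varrho\le2\varrho\|w\|^2+\mu.$$

Since $-2\langle w,g_k\rangle=\|g_k\|^2-\|\hat g\|^2+\|w\|^2$, these give

$$(2-\beta-2\varrho)\|w\|^2+\mu\le\beta(\|g_k\|^2-\|\hat g\|^2).$$

Thus $\|\hat g\|\le\|g_k\|$, and $\|e_k\|^2+\|w\|^2\lesssim\|g_k\|^2-\|\hat g\|^2$ by (4). By (7), $\|g_{k+1}-\hat g\|\le\nu_k\|\hat g\|$. Therefore

$$d_k^2\lesssim\|g_k\|^2-\|\hat g\|^2+\nu_k^2\|g_k\|^2\le(1+2\nu_k)^2\|g_k\|^2-(1+\nu_k)^2\|\hat g\|^2\le s_k^2-s_{k+1}^2.\qquad\square$$

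**Lemma 3.3.** *We have $s_k\to0$, and*

$$\|z_{k+1}\|\le(1+\nu_k)(\|z_k\|+d_k),\tag{10}$$

$$\|z_n\|+\Big\|\sum_{k<n}g_k\Big\|+\Big\|\sum_{k<n}\alpha_kg_k\Big\|\lesssim R_n,\qquad\sum_{k<n}|\langle g_k,z_k\rangle|\lesssim R_n^2.\tag{11}$$

*Proof.* Taking $u'=u^*$ in (6) gives $\|g_k\|^2\le\langle g_k,z_k\rangle$, so

$$0\le\beta(2-\beta)\langle g_k,z_k\rangle\le\|z_k\|^2-\|z_k-\beta g_k\|^2.\tag{12}$$

By (8), (9) and (12), $\alpha_k\|y_{k+1}\|\le\|z_k\|+d_k$. With $r_k=e_k+(\alpha_{k+1}-\alpha_k)y_{k+1}$ we therefore have

$$z_{k+1}=z_k-\beta g_k+r_k,\qquad\|r_k\|\le d_k+\nu_k(\|z_k\|+d_k).$$

This proves (10). Iterating (10) gives $\|z_n\|\lesssim R_n$, and then $\sum_{k<n}\|r_k\|\lesssim R_n$. The rest of (11) follows by summing the relations

$$\begin{aligned}\beta g_k&=z_k-z_{k+1}+r_k,\\ \beta\alpha_kg_k&=\alpha_kz_k-\alpha_{k+1}z_{k+1}+(\alpha_{k+1}-\alpha_k)z_{k+1}+\alpha_kr_k,\\ \beta(2-\beta)\langle g_k,z_k\rangle&\le\|z_k\|^2-\|z_{k+1}\|^2+2\|z_{k+1}\|\|r_k\|.\end{aligned}$$

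Finally, $R_n\le R_m+(n\sum_{k\ge m}d_k^2)^{1/2}$ for every $m$, so $R_n^2=o(n)$ by Lemma 3.2. Since $ns_n^2\lesssim\sum_{k<n}\|g_k\|^2\lesssim R_n^2$, we get $s_n\to0$. □

The next lemma compares a group of iterates with a later one. Define

$$f_k(n)=\langle g_k,\;x_k-x_n+\alpha_k(y_k-y_n)\rangle.$$

**Lemma 3.4.** *If $B$ is a set of consecutive integers in $[0,m)$ and $n\ge m$, then*

$$\sum_{k\in B}|f_k(n)|\lesssim(R_m+|B|s_n)R_n.$$

*Proof.* By (8) and (11), $\|x_k\|+\|y_k\|\lesssim R_n$ for $k\le n$, and

$$\sum_{k\in B}f_k(n)=\sum_{k\in B}\langle g_k,z_k\rangle-\Big\langle\sum_{k\in B}g_k,x_n\Big\rangle-\Big\langle\sum_{k\in B}\alpha_kg_k,y_n\Big\rangle\lesssim R_mR_n.$$

Apply (6) to $(u^k,\alpha_k)$ and $(u^n,\alpha_n)$, with $t=\alpha_k/\alpha_n$, and discard nonnegative terms. Since $\|g_k\|\le s_0$, we obtain

$$f_k(n)\ge\langle g_n,\;t(x_k-x_n)+\alpha_k(y_k-y_n)-(1+t)g_k\rangle\ge-Cs_nR_n.$$

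Hence $|f_k(n)|\le f_k(n)+2Cs_nR_n$. Sum over $k\in B$. □

## 4. Convergence of the method

We group the iterates by the size of their residuals. A group with a large total error must contain a long, nearly straight run. Lemma 3.4 limits the length of such a run in any direction that was common in a long and much earlier group. In finite dimensions, finitely many classes of directions suffice.

**Lemma 4.1.** *If $H$ is finite dimensional, then $\sum d_k<\infty$.*

*Proof.* If some $s_k$ is zero, this follows from Lemma 3.2. Otherwise, since $s_k$ decreases to zero, the blocks

$$B_j=\{k:2^{-j-1}<s_k\le2^{-j}\}$$

are successive finite intervals of integers. We consider only nonempty blocks with $j\ge j_0$, where $j_0\ge1$ is so large that $|\alpha_k-\alpha_n|\le\alpha_n/9$ for all $k,n$ in their union. This omits finitely many indices. Put

$$N_j=|B_j|,\qquad a_j=\sum_{k\in B_j}d_k,\qquad T_j=R_{1+\max B_j},\qquad b_j=a_j/T_j<1.$$

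Passing through $B_j$ multiplies $R_n$ by $(1-b_j)^{-1}$, so it suffices to prove $\sum b_j<\infty$. By the Cauchy–Schwarz inequality and Lemma 3.2,

$$2^ja_j\lesssim\sqrt{N_j}.\tag{13}$$

*Step 1: choosing a run in each block.* The unit sphere is compact, so finitely many cones cover $H\setminus\{0\}$, in each of which any two vectors make an angle at most $\pi/3$. Assign to $B_j$ a cone that contains $g_k$ for the largest number of $k\in B_j$. Let $A_j$ be the set of these $k$, so that $|A_j|\gtrsim N_j$. Fix $\delta>0$ such that $16\delta2^{-j}\le\beta\|g_k\|$ for all $j$ and all $k\in B_j$.

The numbers $R_k$, $k\in A_j$, lie in an interval of length $a_j$. By (13), it can be covered by $\lesssim\sqrt{N_j}$ intervals of length $\delta2^{-j}$. One of these contains $R_k$ for $\gtrsim\sqrt{N_j}$ indices $k\in A_j$. By (13) again, the first and last such indices, $p_j\le q_j$, satisfy

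$$R_{q_j}-R_{p_j}\le\tfrac{\beta}{16}\|g_{p_j}\|,\qquad a_j\lesssim2^{-j}(q_j-p_j+1).\tag{14}$$

*Step 2: comparing two blocks.* Suppose that $i<l$ and that $B_i$ and $B_l$ have the same cone. Write $p=p_l$ and $q=q_l$. For $k\in A_i$ and $p\le n<q$, put

$$v=x_n-x_{n+1}+\alpha_n(y_n-y_{n+1}),\qquad v'=x_n-x_{n+1}+\alpha_k(y_n-y_{n+1}).$$

By (9), $v=\beta g_n-e_n$. Hence (14), (8) and the choice of $j_0$ give

$$\|v-\beta g_p\|\le2(R_q-R_p)\le\tfrac\beta8\|g_p\|,\qquad\|v'-v\|\le\tfrac19\|v\|\le\tfrac\beta8\|g_p\|.$$

As $g_k$ and $g_p$ lie in the same cone,

$$f_k(n+1)-f_k(n)=\langle g_k,v'\rangle\ge\tfrac\beta4\|g_k\|\|g_p\|\gtrsim2^{-i-l}.$$

Summing over these $n$ and $k$ and applying Lemma 3.4, we find

$$N_i(q-p)2^{-i-l}\lesssim\sum_{k\in B_i}\big(|f_k(p)|+|f_k(q)|\big)\lesssim(T_i+N_i2^{-l})T_l.$$

Together with (14) and $T_l\ge1$, this yields

$$b_l\lesssim2^iT_i/N_i+2^{i-l}.\tag{15}$$

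*Step 3: summation.* The terms with $b_j\le2^{-j/4}$ have a finite sum. Fix a cone, and list the remaining $j$ assigned to it as $j_1<j_2<\cdots$. For $i$ in this list, (13) gives $N_i\gtrsim4^ib_i^2T_i^2\ge2^{3i/2}T_i$. For $m\ge2$, take $l=j_m$ and $i=j_{\lfloor m/2\rfloor}$ in (15). Since $i\ge\lfloor m/2\rfloor$ and $l-i\ge m/2$,

$$b_{j_m}\lesssim2^{-i/2}+2^{i-l}\lesssim2^{-m/4}.$$

Each of the finitely many cones thus contributes a finite sum. □

**Theorem 4.2** (stated in [2, Theorem 4.3]). *Let $H$ be finite dimensional, and let the assumptions of Section 2 hold. Then every sequence $\{u^k\}$ generated by Algorithm 3.1 converges to a solution of (1).*

*Proof.* By Lemma 4.1, (11) and (8), the sequence $\{h(u^k)\}$ is bounded. Since $h^{-1}$ is continuous on $H$, some subsequence $\{u^{k_j}\}$ converges to a point $\bar u$. By (7) and Lemma 3.3, $\|g(u^k,\alpha_0)\|\lesssim\|g_k\|\to0$. Hence $g(\bar u,\alpha_0)=0$, and $\bar u$ solves (1).

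We may therefore take $u^*=\bar u$ in the definition of $z_k$. Then $z_{k_j}\to0$, and (10) gives

$$\sup_{n\ge k_j}\|z_n\|\le\Big(\|z_{k_j}\|+\sum_{k\ge k_j}d_k\Big)\prod_{k\ge0}(1+\nu_k)\longrightarrow0\qquad(j\to\infty).$$

By (8), $h(u^n)\to h(\bar u)$, and so $u^n\to\bar u$. □

**Remark 4.3.** Theorem 4.2 in turn implies $\sum\|e_k\|<\infty$. Extend the data to $H\times\mathbb R$ by $\tilde h(u,\tau)=(h(u),\tau)$, $\tilde F(u,\tau)=(F(u),0)$ and $\tilde\varphi(u,\tau)=\varphi(u)$. Put $\tau_n=\theta\sum_{k<n}\|e_k\|$. The sequence $(u^k,\tau_k)$ has errors $(e_k,\theta\|e_k\|)$, so it satisfies (4) with $(1+\theta^2)\varrho_k$ in place of $\varrho_k$. For small $\theta>0$, condition (5) still holds, and the theorem makes $\{\tau_n\}$ converge.

## 5. Examples

The following examples are not used in the proof.

**Example 5.1** (Lemma 4.1 of [2] fails). Take $H=\mathbb R$, $h=I$, $F(u)=5u/2$, $\varphi=0$, $\beta=1$, $\alpha_k=2/5$ and $\varrho_k=1/4$. Then $g(u,\alpha_k)=u$ and $\Lambda_k(u)=2u-u^k$. For $u^k=(3/5)^k$, the left side of (4) is $|u^k|^2/25$ and the right side is $|u^k|^2/20$. This is the sequence produced by the inner iteration of [2] with $x^0=u^0=1$ and step size $\rho=2/5$. Here $\chi_k^2=1/20$ for every $k$, so $\sum\chi_k^2=\infty$. The actual relative errors $|e_k|/|g_k|=1/5$ are not square summable either.

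**Example 5.2** (Theorem 4.2 fails in infinite dimensions). Regard $H=\ell^2(\mathbb C)\times\mathbb R$ as a real Hilbert space. Take $h=I$, $\varphi=0$, $\alpha_k=\beta=1$, $\varrho_k=1/4$ and

$$F(w,\tau)=\big((\mathrm i\,2^{-j}w_j)_{j\ge1},\,0\big).$$

This operator is bounded and skew, hence monotone. The origin is a solution, and $g(u,1)=F(u)$. Define $u^k=(w^k,\tau_k)$ by

$$w_j^k=j^{-1}(1+\mathrm i\,2^{-j})^{-k},\qquad\tau_n=\tfrac14\sum_{k<n}\|g_{k+1}-g_k\|,$$

noting that $g_k$ depends only on $w^k$. Then $e_k=(0,\tau_{k+1}-\tau_k)$, so (4) holds. For $4^{j-1}\le k<4^j$, the $j$th coordinate of $g_{k+1}-g_k$ has modulus

$$j^{-1}4^{-j}(1+4^{-j})^{-(k+1)/2}\ge\tfrac12j^{-1}4^{-j}.$$

These indices increase $\tau_n$ by at least $3/(32j)$ in total. Thus $\tau_n\to\infty$, although $g_k\to0$ by Lemma 3.3.

## 6. Conclusions

The convergence theorem of [2] holds under its original finite dimensional hypotheses, for every way of meeting criterion (4). The relative errors need not tend to zero. The absolute errors, however, are always summable in this setting, and convergence follows in a few lines. In infinite dimensions the criterion still drives the residuals to zero, but it need not keep the iterates bounded.
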